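# Safe but uncertifiable: the limits of generic completeness for barrier certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness theorems for barrier-certificate synthesis assume that a suitable inductive invariant exists. We ask whether a typical safe system has one. Our instances are polynomial differential equations on $\mathbb R^n$ with balls as initial and unsafe sets, and all coefficients, centres and radii may vary. For $n\le2$, and for affine systems in every dimension, almost every safe instance has a semi-algebraic invariant that proves safety. This fails in the very next case. Every instance near an explicit quadratic one in $\mathbb R^3$ is safe, even under small disturbances, yet no semi-algebraic or o-minimal invariant proves it. In dimension five and sufficiently high degree, there are open sets in which the unsafe instances are dense while the safe ones have relative measure arbitrarily close to one. Almost none of these safe instances can be certified by a sound method that accesses the data through real arithmetic or finite approximations. Both constructions have unbounded reachable sets. The second also works with bounded reachable sets within the class of Kolmogorov systems.

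**Keywords:** Barrier certificates, Inductive invariants, Completeness, Robust safety, Polynomial vector fields

## 1. Introduction

Polynomial differential equations are a standard model for the continuous part of a hybrid system, and safety over unbounded time is the basic property to be verified. Reachable sets can seldom be computed. One therefore looks for an *inductive invariant*, that is, a set which contains the initial states, excludes the unsafe ones, and cannot be left. A *barrier certificate* [2] describes such a set by an inequality $B\le0$.

The conditions imposed on $B$ have been weakened repeatedly [3, 4]. Wang, Chen, Xue, Zhan and Katoen [1] reached the end of this process for a single polynomial: their *invariant barrier certificates* are exactly the polynomials whose zero sub-level set is such an invariant. They also proved their algorithm *weakly complete*, meaning that it succeeds if the template contains a strictly valid certificate. Later completeness results for unbounded domains [5] likewise assume that a certificate exists. Since the condition cannot be weakened further, what remains is this assumption: *does a typical safe system have an invariant that can be written down?*

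There are reasons to expect that it does. The undecidability of reachability has long been attributed to finely tuned systems that would not survive noise [6, 7]. Robustly safe systems with a bounded safe region have barrier certificates [8]. One might thus hope that the safe systems without a certificate form a null set, and that any exception can be removed by perturbing its coefficients.

We show that this is false. Our instances are polynomial vector fields on $\mathbb R^n$ of degree at most $d$, with balls as initial and unsafe sets. The contributions are as follows.

- **Incompleteness on an open set** (Theorem 3). For $n=3$ and every even $d\ge2$, there is an open set of robustly safe instances, none of which can be proved safe by a semi-algebraic invariant. The same holds for o-minimal invariants, which include those built from exponentials, logarithms, or neural networks with ReLU or sigmoid activations.
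- **Minimality of dimension and degree** (Theorem 4). If $n\le2$ or $d=1$, almost every safe instance can be proved safe by a semi-algebraic invariant.
- **Incompleteness beyond invariants** (Theorem 5). For $n=5$ and all large $d$, the boundary between safe and unsafe instances has positive Lebesgue measure. Consequently, no algorithm working with real arithmetic or finite approximations decides safety almost everywhere. Nor can a sound calculus derive almost every true safety statement from arithmetic facts about the data.

*Paper structure.* Section 2 explains the ideas on an example, and Section 3 fixes definitions and tools. Sections 4, 5 and 6 prove the three results and can be read independently. Section 7 discusses related work, and Section 8 concludes.

## 2. A bird's-eye perspective

**Example 1 (spirals).** Let $f^*$ be the vector field

$$
\dot x=z(x-y),\qquad \dot y=z(x+y),\qquad \dot z=2z^2-x^2-y^2-1. \tag{1}
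$$

The initial set $\mathcal X_0$ is the unit ball about $(10,0,10)$, and the unsafe set is $\mathcal X_u=-\mathcal X_0$.

**1) Find a conserved phase.** In cylindrical coordinates, $\dot\rho=z\rho$ and $\dot\theta=z$. Hence $\theta-\log\rho$ is constant along trajectories. Its values on the two balls differ by about $\pi$ modulo $2\pi$, so the system is safe.

**2) Look at the plane $z=0$.** The invariant hyperboloid $z^2=\rho^2+\frac12$ passes through both balls. A trajectory starting just below the upper sheet follows it far out before dropping through $z=0$. The reachable set therefore meets this plane in a thickened logarithmic spiral. The states that lead to $\mathcal X_u$ form the same spiral turned by $\pi$. An invariant must contain the first spiral and avoid the second, so the $x$-axis enters and leaves it infinitely often.

**3) Perturb the coefficients.** A perturbation changes the pitch of the spirals. Logarithmic spirals of different pitch intersect, so one expects most nearby systems to be unsafe. However, the pitch depends only on the quadratic terms. These are even, which makes $\mathbf x(t)\mapsto-\mathbf x(-t)$ a symmetry of the leading part of *every* quadratic system. This symmetry exchanges the outward and inward journeys, and the two pitches remain exactly equal.

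**4) Replace the spirals by thin tubes.** In dimension five we arrange that the reachable set crosses a section in a sequence of rapidly thinning tubes, whose positions depend chaotically on the coefficients. The states leading to $\mathcal X_u$ do the same. An arbitrarily small change of the coefficients can make two tubes collide, but the collision probabilities have a small sum.

## 3. Mathematical foundations

**Safety instances.** An *instance* $(f,\mathcal X_0,\mathcal X_u)$ consists of a polynomial vector field on $\mathbb R^n$ and two closed balls of positive radius. Listing coefficients, centres and radii identifies the instances of degree at most $d$ with an open subset $\mathcal P_{n,d}$ of a Euclidean space. Topology and measure refer to this space.

Solutions are followed over their maximal intervals of existence. An instance is *safe* if no trajectory leads from $\mathcal X_0$ to $\mathcal X_u$. The unsafe instances form a countable union of compact sets, so safety is a Borel property.

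**Invariants.** A set $\Psi$ is an *invariant* if every trajectory starting in $\Psi$ remains there in forward time. It is *separating* if $\mathcal X_0\subseteq\Psi$ and $\Psi\cap\mathcal X_u=\emptyset$. A polynomial $B$ is an invariant barrier certificate exactly when $\{B\le0\}$ is a separating invariant [1].

A set is *o-minimal* if it is definable in some o-minimal expansion of the real field. Semi-algebraic sets are o-minimal, and an o-minimal set meets every line in finitely many connected components.

**Theorem 1 (Invariance is first-order [9]).** *Let $(\Psi_b)$ be a semi-algebraic family of subsets of $\mathbb R^n$. The pairs $(f,b)$ with $\deg f\le d$ for which $\Psi_b$ is an invariant of $f$ form a semi-algebraic set.*

The criterion in [9] is a pointwise condition on finitely many Lie derivatives. It becomes uniform in $(f,b)$ when these are adjoined as constant state variables.

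**Planar systems.** Central projection maps $\mathbb R^2$ semi-algebraically onto an open hemisphere. After a positive rescaling of time, a planar polynomial field extends to a polynomial field on the sphere, tangent to the equator. This is its *Poincaré compactification*.

**Theorem 2 (Generic planar fields [10]).** *For Lebesgue-almost every planar polynomial field of degree at most $d$, all equilibria and periodic orbits of the compactification are hyperbolic, and every saddle connection lies in the equator.*

**Standard tools.** We write $W^s$ and $W^u$ for stable and unstable manifolds. We use their smooth dependence on parameters and persistence under perturbation, the inclination lemma, and the Poincaré–Bendixson theorem [11]. We also use polynomial approximation in the $C^2$ norm on compact sets. Finally, the Poincaré–Miranda theorem states that a continuous map $[0,1]^k\to\mathbb R^k$ has a zero if, for each $i$, its $i$-th component is $\le0$ on one of the faces $x_i=0$, $x_i=1$ and $\ge0$ on the other.

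## 4. An open set of instances without certificates

**Theorem 3 (Open incompleteness).** *Let $d=2m+2$ with $m\in\mathbb N=\{0,1,\dots\}$. Consider the instance formed by $(1+|\mathbf x|^2)^mf^*$ and the balls of Example 1. There are $\delta_0>0$ and a neighbourhood of this instance in $\mathcal P_{3,d}$ on which every instance $(f,\mathcal X_0,\mathcal X_u)$ has the following properties.*

1. *No absolutely continuous curve with $|\dot{\mathbf x}-f(\mathbf x)|\le\delta_0(1+|\mathbf x|)$ almost everywhere leads from $\mathcal X_0$ to $\mathcal X_u$. In particular, the instance is safe.*
2. *Every separating invariant meets the $x$-axis in infinitely many connected components. In particular, none is o-minimal, and there is no invariant barrier certificate of any degree.*

### 4.1. A phase that survives perturbation

Let $q\colon\mathbb R^3\to\mathbb R^3$ be smooth away from the origin, with $q(\lambda\mathbf x)=\lambda^2q(\mathbf x)$ for all real $\lambda$ and with $C^1$ norm at most $\delta$ on the unit sphere. A *$q$-curve* is an absolutely continuous curve satisfying, almost everywhere,

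$$
|\dot{\mathbf x}-f^*(\mathbf x)-q(\mathbf x)|\le\delta(1+|\mathbf x|).
$$

Both $f^*$ and $q$ are even. Hence, if $\mathbf x(t)$ is a $q$-curve, so is its *reflection* $-\mathbf x(-t)$. Let $\mathcal B$ be the ball of radius $1.2$ about $(10,0,10)$. The constants in $O(\cdot)$ below are absolute.

**Lemma 1 (Phase conservation).** *If $\delta$ is small enough, then for every such $q$ there is $\kappa=1+O(\delta)$ with the following properties.*

1. *A $q$-curve meets the plane $z=0$ at most once.*
2. *A $q$-curve from $\mathcal B$ to this plane avoids the $z$-axis, and its endpoint satisfies*
$$
|\theta-\kappa\log(\rho/10)|\le\tfrac12, \tag{2}
$$
*where $\theta$ is continued along the curve from an initial value in $(-1,1)$.*

*Proof.* On the plane, $\dot z\le-(1-O(\delta))(1+\rho^2)$. Thus $\dot z<0$ near the plane, which gives the first claim.

Put $u=z/\rho$ and $\ell=\log\rho$, and rescale time by $ds=\rho\,dt$. For $\rho\ge5$ and $|u|\le3$, a $q$-curve satisfies

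$$
\begin{aligned}
du/ds&=u^2-1-\rho^{-2}+e_1(\theta,u)+O(\delta/\rho),\\
d\theta/ds&=u+e_2(\theta,u)+O(\delta/\rho),\\
d\ell/ds&=u+e_3(\theta,u)+O(\delta/\rho).
\end{aligned} \tag{3}
$$

The functions $e_i$ depend only on $q$, are $2\pi$-periodic in $\theta$, and have $C^1$ norm $O(\delta)$.

On $\mathcal B$ we have $\rho\ge8.8$ and $\frac12<u<2$. In the band $\frac12\le u\le2$, both $\theta$ and $\ell$ increase at rate at least $\frac13$. A curve that reaches $u=2$ enters the cone $\{z\ge2\rho,\ z\ge16\}$. It can never leave this cone, since $\dot z>0$ in it and $du/ds>0$ near its lateral boundary.

A curve from $\mathcal B$ to the plane therefore consists of a first leg in the band, followed by a second leg with $0\le u\le\frac12$. On the second leg $du/ds\le-\frac12$. It thus lasts at most one unit of $s$-time, during which $\ell$ decreases by at most $O(\delta)$. So (3) applies throughout.

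On the first leg, take $\theta$ as the independent variable:

$$
\frac{du}{d\theta}=G(\theta,u)+O(1/\rho),\qquad
\frac{d\ell}{d\theta}=1+E(\theta,u)+O(\delta/\rho),
$$

where

$$
G=\frac{u^2-1+e_1}{u+e_2},\qquad E=\frac{e_3-e_2}{u+e_2}.
$$

Here $\partial_uG\ge1$, and $E$ has $C^1$ norm $O(\delta)$. Since $G(\theta,\frac12)<0<G(\theta,2)$, the backward period map of $du/d\theta=G$ takes $[\frac12,2]$ into itself. This equation therefore has a $2\pi$-periodic solution $U(\theta)$ in the band. Let $\bar E$ be the mean of $E(\theta,U(\theta))$, and set $\kappa=1/(1+\bar E)$. This number depends only on $q$.

As $d\ell/d\theta\ge\frac12$, we have $\int d\theta/\rho=O(1)$ over the first leg, however long it is. The difference $v=u-U(\theta)$ satisfies $|v|\le\frac32$ and, almost everywhere,

$$
d|v|/d\theta\ge|v|-O(1/\rho).
$$

Integration gives $\int|v|\,d\theta=O(1)$. The increments over the first leg thus satisfy

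$$
\Delta\ell=\Delta\theta+\int E(\theta,U(\theta))\,d\theta+O(\delta)\int\Big(|v|+\frac1\rho\Big)d\theta=(1+\bar E)\Delta\theta+O(\delta).
$$

So $\theta-\kappa\ell$ changes by $O(\delta)$ on the first leg. By (3), it also changes by $O(\delta)$ on the second. On $\mathcal B$, both $|\theta|$ and $|\log(\rho/10)|$ are at most $0.13$, and (2) follows. ∎

### 4.2. Proof of Theorem 3

Fix $\delta$ as in Lemma 1, and write $f=(1+|\mathbf x|^2)^mf^*+g$. Let $g_d$ be the homogeneous part of $g$ of degree $d$, and put $q=g_d/|\mathbf x|^{2m}$. Since $d$ is even, $q(\lambda\mathbf x)=\lambda^2q(\mathbf x)$ for all real $\lambda$. Moreover,

$$
\big|g/(1+|\mathbf x|^2)^m-q\big|\le C_d\|g\|(1+|\mathbf x|),
$$

where $\|g\|$ is the largest absolute value of a coefficient. If $\|g\|$ and $\delta_0$ are small, all curves in part 1 become $q$-curves after a change of time. We let the centres and radii vary by at most $0.1$. Then $\mathcal X_0$ and $-\mathcal X_u$ lie in $\mathcal B$ and contain the segment

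$$
I=\{(10,0,z):|z-10|\le0.8\}.
$$

*Safety.* Suppose a $q$-curve leads from $\mathcal X_0$ to $\mathcal X_u$, crossing $z=0$ at $P$. Then $P$ satisfies (2). The reflection of the remainder of the curve leads from $\mathcal B$ to $-P$, so $-P$ satisfies (2) with the same $\kappa$. These points have equal radii, and their angles differ by an odd multiple of $\pi$. This is impossible.

*Absence of invariants.* Consider the trajectories of $f$ starting on $I$. At the lower endpoint $u=0.92$, and by (3) the trajectory reaches the plane. At the upper endpoint $u=1.08$, and by (3) it enters the cone.

Crossings of the plane are transversal. The points of $I$ that reach it therefore form a relatively open set, on which the arrival point is continuous. Let $[p_0,p_1)$ be the component containing the lower endpoint.

The trajectory of $p_1$ does not reach $u=\frac12$, since it would then reach the plane. It does not reach $u=2$, since nearby trajectories would then enter the cone too. It therefore stays in the band, where $d\ell/dt\ge\rho/3$, and its radius is unbounded. By continuous dependence, trajectories starting in $[p_0,p_1)$ attain arbitrarily large radii on their first leg. They consequently arrive at the plane at arbitrarily large radii.

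The arrival points thus form an unbounded continuous curve satisfying (2), with $\theta$ varying continuously. Such a curve meets every ray from the origin in the plane $z=0$ at arbitrarily large distances.

The same argument applies to the reflected field $f(-\mathbf x)$ with initial set $-\mathcal X_u$. Hence the positive $x$-axis contains an unbounded set of reachable states, and also an unbounded set of states that lead to $\mathcal X_u$. A separating invariant contains the former and excludes the latter. ∎

## 5. Generic completeness for planar and affine systems

Neither the dimension nor the degree of Example 1 can be lowered.

**Theorem 4 (Generic completeness).** *Let $d\ge1$. If $n\le2$ or $d=1$, then almost every safe instance in $\mathcal P_{n,d}$ has a semi-algebraic separating invariant.*

### 5.1. Assembling invariants from local pieces

Let $g$ be a polynomial field whose flow $\phi$ is defined for all real times on a closed semi-algebraic set $M$ and preserves $M$. Let $\mathcal X_u\subseteq M$ be compact. Interiors, neighbourhoods and invariant manifolds are taken in $M$.

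Call a semi-algebraic invariant *good* if it avoids $\mathcal X_u$, and let $\mathcal C$ be the union of the interiors of all good invariants. The set $\mathcal C$ is open and forward invariant. Each of its compact subsets lies in the interior of a single good invariant.

**Lemma 2 (Finite-time extension).** *Let $K\subseteq M$ be compact and $T>0$. If $\phi_{[0,T]}(K)$ avoids $\mathcal X_u$ and $\phi_T(K)\subseteq\operatorname{int}K\cup\mathcal C$, then $K\subseteq\mathcal C$.*

*Proof.* Choose a good invariant $\Psi$ whose interior contains $\phi_T(K)\setminus\operatorname{int}K$. Choose a compact neighbourhood $K'$ of $K$ such that $\phi_{[0,T]}(K')$ avoids $\mathcal X_u$ and $\phi_T(K')\subseteq K\cup\Psi$. Let $M'$ be the intersection of $M$ with a closed ball whose interior contains $\phi_{[0,T]}(K')$.

Take a smooth function $b$ with $b\le-1$ on $K$ and $b\ge2$ on $M\setminus K'$. Approximate $b(\phi_{-t}\mathbf x)-t/T$ in the $C^1$ norm by a polynomial $B(t,\mathbf x)$, so closely that on $[0,T]\times M'$,

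$$
B(0,\cdot)<0\text{ on }K,\qquad \partial_tB+\langle\nabla B,g\rangle<0,\qquad B(t,\mathbf x)\le0\Rightarrow\mathbf x\in\phi_t(K').
$$

The set $W=\{\mathbf x\in M':B(t,\mathbf x)\le0\text{ for some }t\in[0,T]\}$ is a semi-algebraic neighbourhood of $K$ that avoids $\mathcal X_u$. A trajectory starting in $W$ stays there until it reaches $\phi_T(K')\subseteq K\cup\Psi$. From $K$, it stays in $W$ for a full period $T$ and is then again in $K\cup\Psi$. Hence $W\cup\Psi$ is a good invariant. ∎

In particular, a point belongs to $\mathcal C$ if its trajectory avoids $\mathcal X_u$ and enters $\mathcal C$.

**Lemma 3 (Hyperbolic extension).** *Let $\sigma$ be a hyperbolic equilibrium or periodic orbit that avoids $\mathcal X_u$. If $W^u(\sigma)\setminus\sigma\subseteq\mathcal C$, then $\sigma\subseteq\mathcal C$.*

*Proof.* Choose a compact neighbourhood $N$ of $\sigma$, disjoint from $\mathcal X_u$, such that every backward trajectory contained in $N$ lies in $W^u(\sigma)$. By compactness, for each open set $G\supseteq W^u(\sigma)\cap N$, every sufficiently long trajectory segment in $N$ ends in $G$.

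First take $G=\operatorname{int}N\cup\mathcal C$. Trajectories from a small compact neighbourhood $K$ of $\sigma$ stay in $N$ for a long time, so they can reach $\partial N$ only inside $\mathcal C$. They therefore never meet $\mathcal X_u$. Next take $G=\operatorname{int}K\cup\mathcal C$. This gives $\phi_T(K)\subseteq\operatorname{int}K\cup\mathcal C$ for large $T$, and Lemma 2 applies. ∎

### 5.2. Proof of Theorem 4

For $n=1$, the reachable set is an interval and serves as the invariant.

Call a safe instance *critical* if adding any positive number to both radii makes it unsafe. The critical instances form a Borel set that meets each line in this direction at most once, so they have measure zero. We show that, for almost every $f$, a safe instance without a semi-algebraic separating invariant is critical.

*Planar systems.* Let $f$ satisfy the conclusion of Theorem 2, and let $M$ be the closed Poincaré hemisphere. A saddle on the equator either attracts or repels along the equator. Hence no saddle both receives and emits a saddle connection. It follows that every $\omega$-limit set is an equilibrium or a periodic orbit. Also, a chain of connections between these has at most four members: a repeller, two saddles and an attractor.

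By assumption, some $\mathbf x\in\mathcal X_0$ lies outside $\mathcal C$. By Lemma 2, its trajectory never enters $\mathcal C$, so its $\omega$-limit set $\sigma_1$ avoids $\mathcal C$. If $W^u(\sigma_1)$ avoids $\mathcal X_u$, Lemma 3 supplies a point of $W^u(\sigma_1)\setminus\sigma_1$ outside $\mathcal C$, and we repeat the argument from there. We end with a chain of connections $\sigma_1\to\dots\to\sigma_k$ such that $\mathbf x\in W^s(\sigma_1)$ and $W^u(\sigma_k)$ meets $\mathcal X_u$.

Let $R$ be the open set of states reachable from an open disc containing $\mathcal X_0$. We claim that for each $i$, the set $R$ contains a neighbourhood of some point of $W^s(\sigma_i)$, with the equator removed. By the inclination lemma, this implies $W^u(\sigma_i)\subseteq\overline R$. The claim holds for $i=1$, and the induction step has three cases.

- If $\sigma_{i+1}$ is an attractor, its basin is open and meets $\overline R$. It therefore meets $R$.
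- If $\sigma_i$ is a repeller, then $i=1$ and $\mathbf x\in\sigma_1$. So $R$ contains the whole open set $W^u(\sigma_1)$.
- Otherwise both are saddles, and the connection lies in the equator. Then $R$ contains an arc crossing the stable separatrix of $\sigma_i$. Its trajectories sweep through the hyperbolic sector at $\sigma_i$ and cover a neighbourhood of a point of the connection, with the equator removed.

Thus $\overline R$ meets $\mathcal X_u$, and the instance is critical.

*Affine systems.* Take $M=\mathbb R^n$. Almost every affine field has a unique equilibrium $\sigma$, which is hyperbolic. Move it to the origin, and choose a Euclidean norm in which the unstable component $\mathbf x^u$ grows along trajectories. For large $c$, the set $\{|\mathbf x^u|\ge c\}$ is a good invariant. Every trajectory therefore enters $\mathcal C$ or converges to $\sigma$.

As above, Lemmas 2 and 3 show that $W^s(\sigma)$ meets $\mathcal X_0$ and $W^u(\sigma)$ meets $\mathcal X_u$. The instance is critical by the inclination lemma. ∎

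## 6. Incompleteness beyond invariants

The instances of Theorem 3 do have a safety proof, namely the one given above. We now show that changing the proof method cannot restore completeness almost everywhere.

**Theorem 5 (A safety boundary of positive measure).** *There is $d_0$ such that, for all $d\ge d_0$ and $\varepsilon>0$, some open ball $\mathcal U\subseteq\mathcal P_{5,d}$ has the following properties.*

1. *The safe instances have relative measure at least $1-\varepsilon$ in $\mathcal U$.*
2. *The unsafe instances are dense in $\mathcal U$.*

*The same holds in the space of instances with Kolmogorov dynamics $\dot x_i=x_ig_i(\mathbf x)$, $\deg g_i\le d$, on $\mathbb R^5$. There, all reachable sets in $\mathcal U$ can be taken bounded.*

**Corollary 1.** *Let $\mathcal U$ be as in Theorem 5.*

1. *Almost no instance in $\mathcal U$ has a semi-algebraic separating invariant.*
2. *Almost no instance in $\mathcal U$ satisfies a first-order formula of real arithmetic, with rational coefficients, that implies safety.*
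3. *A sound Blum–Shub–Smale machine certifies safety only on a null subset of $\mathcal U$. A sound algorithm that reads finite approximations of the data certifies no instance in $\mathcal U$.*

*Proof.* A semi-algebraic set of safe instances has empty interior in $\mathcal U$ and is therefore null there. There are countably many invariant templates, formulas, and accepting paths of a given machine. Each determines such a set, by Theorem 1 and quantifier elimination. An algorithm that accepts after reading finitely many approximations would give the same answer on an open set of instances. ∎

Part 2 covers every sound calculus that derives safety from arithmetic assumptions on the data, including differential dynamic logic with auxiliary variables [12].

We prove Theorem 5 by constructing a smooth family whose relevant properties survive approximation. Let

$$
H=\{\mathbf x\in\mathbb R^5:|\mathbf x|\le100,\ x_5\ge0\},\qquad A=[-\tfrac1{10},\tfrac1{10}]^2.
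$$

Parameters are written $a=(\tau,\tau')\in A$ and carry the maximum norm. A smooth family of fields is *admissible* if it has the form $(V_1,\dots,V_4,x_5V_5)$. Two families are *close* if their functions $V_i$ are close in $C^2(H\times A)$.

**Proposition 1.** *There are an admissible family $V_a^*$ and points $o,o'$ with open neighbourhoods $O,O'\subseteq\operatorname{int}H$ such that the following holds. Given neighbourhoods $O_1\subseteq O$ of $o$ and $O_1'\subseteq O'$ of $o'$, let $V_a$ be any admissible family sufficiently close to $V_a^*$. Then $H$ is an invariant of every $V_a$. Moreover, for all compact sets with $O_1\subseteq\mathcal X_0\subseteq O$ and $O_1'\subseteq\mathcal X_u\subseteq O'$, the unsafe parameters are dense in $A$ and occupy at most half of its measure.*

### 6.1. The model family

Fix $0<\mu\le\frac1{100}$, to be chosen below. A map is *$\mu$-small* if it is bounded by $\mu$ and $\mu$-Lipschitz. Products of spaces carry the sum of the norms.

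**A suspended solenoid.** Let $\mathbb B\subseteq\mathbb R^3$ be the closed ball of radius $2$. It contains the solid torus

$$
\xi=\big((1+w_1)\cos2\pi\theta,\ (1+w_1)\sin2\pi\theta,\ w_2\big),\qquad \theta\in\mathbb R/\mathbb Z,\quad |w|\le\tfrac12 .
$$

Regard $w$ as a complex number. For small $\nu>0$, consider Smale's solenoid map [13],

$$
(\theta,w)\mapsto(2\theta,\iota(\theta,w)),\qquad \iota(\theta,w)=\nu e^{2\pi\mathrm i\theta}+\nu^2e^{2\pi\mathrm ip\theta}w .
$$

This embedding takes the core circle to an unknot. For a suitable integer $p$, independent of $\nu$, it also preserves the framing. By uniqueness of tubular neighbourhoods and isotopy extension [14], it is then induced by an isotopy of $\mathbb B$ supported in the interior. Choose $\nu$ so that $\iota$ is $\mu$-small.

Let $Y_c$, for $c\in\mathbb R/\mathbb Z$, be a time-dependent field that performs this isotopy during $0.4<c<0.6$ and vanishes otherwise. Embed the tube $\mathbb R/\mathbb Z\times\mathbb B$ in $\mathbb R^4$ by

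$$
y=\big((4+\xi_1)\cos2\pi c,\ (4+\xi_1)\sin2\pi c,\ \xi_2,\ \xi_3\big).
$$

Extend $G=\partial_c+Y_c$ to a smooth field on $\mathbb R^4$.

**A growing height.** Put $K=2^{100}$. Choose a smooth $\beta\colon[0,2]\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes near $2$. On $\mathbb R^4\times[0,2]$, set

$$
\dot y=\beta(r)G(y),\qquad \dot r=r\log K. \tag{4}
$$

The section $S=\{c=-\frac14,\ |w|\le\frac25\}$ has coordinates $(\theta,w,r)$. For $r\le1/K$, its return map is $(2\theta,\iota(\theta,w),Kr)$.

**A saddle.** Put $u=100(c+0.33)$ and $w_*=(\frac14,0)$. On the box

$$
Q=\{-2\le u\le1,\ |\theta|\le\tfrac15,\ |w-w_*|\le\tfrac1{20},\ 0\le r\le\tfrac12\},
$$

replace (4) by

$$
\dot u=u(1+u),\qquad\dot\theta=\tau-\theta,\qquad\dot w=w_*-w,\qquad\dot r=-r. \tag{5}
$$

Interpolate between (4) and (5) with a bump function supported near $Q$, within $\{-0.4<c<-0.3,\ |w|>\frac1{10},\ r<1\}$. Forward trajectories from $S$ avoid this region.

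The field (5) has a saddle at $(u,\theta,w,r)=(0,\tau,w_*,0)$. One of its unstable separatrices meets $S$ at $(\tau,w_*,0)$. The point $o=(0,0,w_*,\frac14)$ lies on its stable manifold for every $\tau$.

**Two halves.** Take a second copy of this construction, with primed coordinates, parameter $\tau'$, and time reversed. Join the copies along $\Sigma=\{r=2\}$ using

$$
y'=Jy=(9-y_1,y_2,y_4,y_3),\qquad r'=4/r.
$$

The fields match smoothly. The result is $\mathbb R^4\times[0,\pi]$, with last coordinate $\varphi=2\arctan(r/2)$ on the first half and $\varphi=\pi-2\arctan(r'/2)$ on the second. Both tubes lie in $|y|\le15$. Embed the part $|y|\le20$ in $H$ by

$$
(y,\varphi)\mapsto\big(-(30+y_1)\cos\varphi,\ y_2,\ y_3,\ y_4,\ (30+y_1)\sin\varphi\big).
$$

Keep the field on the image of $|y|\le18$, and interpolate to the field $(1,0,0,0,0)-\mathbf x$ outside the image of $|y|<20$. This defines $V_a^*$. It is tangent to $x_5=0$, so it is admissible.

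The family points strictly inwards on the spherical boundary of $H$. Its first component is positive on $H\cap\{x_1=0\}$, the hyperplane section that separates the two halves. Both properties persist for close families. Thus $H$ is an invariant, and a trajectory in $H$ crosses $x_1=0$ at most once.

### 6.2. Reduction to return maps

Each statement about forward trajectories in the first half has a primed counterpart for backward trajectories in the second. Put $r_*=K^{-1.1}$.

**Lemma 4 (Reduction).** *There is $L\ge1$ such that, for every sufficiently small $\mu$, there is $C\ge1$ for which the following holds whenever $O,O'$ are small enough and $V_a$ is close enough to $V_a^*$.*

1. *(Entry.) There is a continuous map $(a,\mathbf x)\mapsto(\theta_0,w_0,r_0)$ on $A\times O$. If $r_0=0$, the trajectory of $\mathbf x$ stays in $Q$. Otherwise it first meets $S$ at $(\theta_0,w_0,r_0)$. Moreover,*
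$$
|(\theta_0,w_0)-\zeta(a)|\le Cr_0^{1/4}, \tag{6}
$$
*where $\zeta(a)-(\tau,w_*)$ is $\mu$-small. The heights $r_0$ tend uniformly to zero as $O$ shrinks and $V_a$ approaches $V_a^*$.*
2. *(Return.) For $r\le r_*$, the return map to $S$ is*
$$
P_a(\theta,w,r)=(2\theta,\iota(\theta,w),Kr)+e(a,\theta,w,r),
$$
*where $e$ is $\mu$-small and its last component vanishes at $r=0$.*
3. *(Exit.) Every trajectory from $D=\{|w|\le2\mu,\ r_*\le r\le2Kr_*\}\subseteq S$ reaches $\Sigma$. Points of $D$ and $D'$ lead to the same point of $\Sigma$ exactly when*
$$
(\theta-m,\ r,\ \theta'-m',\ r')=\Phi^\pm(a,w,w') \tag{7}
$$
*for one of the signs and some integers $m,m'$. The maps $\Phi^\pm$ are defined and $L$-Lipschitz for $a\in A$ and $|w|,|w'|\le2\mu$. Their angle components lie in $[-1,1]$, and their height components lie in $[K^{-0.4},K^{-0.15}]$.*

*Proof.* Let $\eta$ denote an error that tends to zero as $V_a$ approaches $V_a^*$.

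*Entry.* Trajectories can leave $Q$ only through $u=1$. Those that do so from $O$ keep $u>-\frac12$, because $\dot u<0$ on $u=-\frac12$. The unstable manifold of the perturbed saddle lies in $r=0$. Over $-\frac12\le u\le1$, it is a graph $(\theta,w)=h_a(u)$ that is $C^1$-close to $(\tau,w_*)$, jointly in $(u,a)$.

Put $v=(\theta,w)-h_a(u)$. Since $\dot v$ vanishes on this graph and $\dot r$ vanishes on $r=0$,

$$
\dot v=-v+O(\eta)(|v|+r),\qquad \dot r=-(1+O(\eta))r.
$$

Hence $|v|+r=O(e^{-t/2})$ and $r\ge r(0)e^{-2t}$. As $r(0)$ is near $\frac14$, we obtain $|v|=O(r^{1/4})$ at the exit from $Q$.

In the model, the trajectory of $o$ never exits. Exit times therefore tend uniformly to infinity as $O$ shrinks and $\eta\to0$, and exit points lie near the separatrix. The transition from there to $S$ is $C^1$-close to that of the model. It changes $r$ by a factor bounded above and away from zero. Letting $(\zeta(a),0)$ be the point where the separatrix meets $S$ gives (6).

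Assign the value $(\zeta(a),0)$ to points that never exit. The resulting map is continuous at exiting points by transversality. It is continuous at the other points because nearby exit times tend to infinity.

*Return.* This follows from smooth dependence over a bounded time and the invariance of $r=0$.

*Exit.* First consider the model. On its way to $\Sigma$, a point of $D$ follows $G$ for time $\log_K(1/r)+t_0$, where

$$
t_0=\int_1^2\frac{\beta(s)}{s\log K}\,ds\in(0,0.01).
$$

It arrives with

$$
c=-\tfrac14+\log_K(1/r)+t_0\in[-0.16,\,0.86]. \tag{8}
$$

If $c\le0.4$, its coordinates $(\theta,w)$ are unchanged. In every case, it arrives within $O(\mu)$ of $T\cup Z$, where $T$ is the torus $\{w=0\}$ and $Z$ is the part $0.4\le c\le0.6$ of the tube.

The set $Z$ lies in $y_1<0$, whereas $J$ maps the tube into $y_1\ge3$. Since $J$ is an involution, $(T\cup Z)\cap J(T\cup Z)=T\cap JT$. This intersection lies in the plane $y_3=y_4=0$. In that plane, $T$ consists of the circles of radii $3$ and $5$ about the origin, and $JT$ consists of the circles of the same radii about $(9,0)$. So $T\cap JT$ consists of the two points

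$$
\big(\tfrac92,\ \pm\tfrac12\sqrt{19},\ 0,\ 0\big).
$$

At these points, $\theta=\theta'=0$ and $c=c'=\pm0.0717\ldots$. The intersections are transversal, since the circles cross transversally and the remaining tangent directions are $\partial_{y_3}$ and $\partial_{y_4}$.

Consequently $(w,w')$ are local coordinates on $\Sigma$ near each of the two points. There, $(c,\theta,c',\theta')$ are smooth functions of $(w,w')$ that do not depend on $\mu$. For small $\mu$, all common arrival points lie in these two neighbourhoods. Arrivals with $0.4\le c\le0.86$ miss them. Solving (8) for $r$, and likewise for $r'$, gives (7) for the model, with components strictly inside the stated ranges.

The perturbed maps from the compact sets $D,D'$ to $\Sigma$ are $C^1$-close to those of the model. The implicit function theorem yields $\Phi^\pm$, and compactness excludes other solutions. ∎

Fix $\mu\le1/(20L)$ for which the lemma holds. Lift $\theta$ to $\mathbb R$, and extend $P_a$ to all $r\ge0$ by evaluating $e$ at $\min(r,r_*)$. Along every orbit,

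$$
(K-1)r_j\le r_{j+1}\le(K+1)r_j,\qquad |w_{j+1}|\le2\mu. \tag{9}
$$

An orbit with $0<r_0\le r_*$ lies in $D$ when its height first exceeds $r_*$. Conversely, if $r_k\le K^{-0.15}$, then all earlier heights are below $r_*$, so the extension has not been used.

It follows that *$a$ is unsafe exactly when (7) holds for the $k$-th iterate of an entry point of $\mathcal X_0$ and the $l$-th iterate of an entry point of $\mathcal X_u$, for some $k,l$.* We call this a *collision*. In a collision, $r_0\le(K-1)^{-k}$, so (6) gives

$$
|(\theta_0,w_0)-\zeta(a)|\le C\,10^{-k}. \tag{10}
$$

**Lemma 5 (Comparison of orbits).** *Consider orbits of length $k$ of $P_a$ and $P_{\bar a}$. Put*

$$
\Delta=|a-\bar a|,\qquad\alpha_j=|\theta_j-\bar\theta_j|+|r_j-\bar r_j|,\qquad\gamma_j=|w_j-\bar w_j|.
$$

1. *We have $\gamma_k\le10\mu(\alpha_k+\Delta)+10^{-k}$.*
2. *If both orbits satisfy (10) for their respective parameters, and $|\tau-\bar\tau|=\Delta\ge10C\,10^{-k}$, then $\alpha_k\ge\frac12(\frac32)^k\Delta$.*

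*Proof.* By the form of the return map,

$$
\alpha_{j+1}\ge2\alpha_j-\mu(\alpha_j+\gamma_j+\Delta),\qquad
\gamma_{j+1}\le2\mu(\alpha_j+\gamma_j+\Delta). \tag{11}
$$

We prove part 1 by induction, starting from $\gamma_0\le1$. Put $E=\alpha_{j+1}+\Delta$. The first inequality in (11) gives $\alpha_j+\Delta\le2E+\mu\gamma_j$. The induction hypothesis then gives $\gamma_j\le E+2\cdot10^{-j}$. Therefore

$$
\gamma_{j+1}\le2\mu(2E+2\gamma_j)\le8\mu E+8\mu\,10^{-j}\le10\mu E+10^{-j-1}.
$$

For part 2, (10) gives $\alpha_0\ge\Delta/2$ and $\gamma_0\le\Delta$. Thus $\gamma_0+\Delta\le4\alpha_0$. Whenever $\gamma_j+\Delta\le4\alpha_j$, (11) yields

$$
\alpha_{j+1}\ge\tfrac32\alpha_j,\qquad \gamma_{j+1}+\Delta\le(10\mu+4)\alpha_j\le4\alpha_{j+1}.
$$

The claim follows by induction. ∎

### 6.3. Proof of Proposition 1

**Unsafe parameters have small measure.** Let $k_0$ satisfy $(\frac32)^{k_0}>16L$. By Lemma 4(1) and (9), every collision has $k,l\ge k_0$ once $O,O'$ are small and $V_a$ is close to $V_a^*$.

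Consider a collision with $k\le l$. Lift the first orbit with $\theta_0$ near $\tau$. Keep only the last $k$ steps of the second orbit, and lift them with $\theta'_{l-k}\in[0,1]$. The integers in (7) then satisfy $|m|,|m'|\le2^{k+1}$. Call $(k,\pm,m,m')$ the *type* of the collision. For each $k$, there are at most $50\cdot4^k$ types.

Suppose that $a=(\tau,\tau')$ and $\bar a=(\bar\tau,\tau')$ have collisions of the same type. Let $X$ be the sum of the final $\alpha$-distances in the two halves. Subtract the two equations (7), and apply Lemma 5(1) in both halves:

$$
X\le L\big(\Delta+10\mu(X+2\Delta)+2\cdot10^{-k}\big).
$$

Since $10L\mu\le\frac12$, this gives $X\le4L(\Delta+10^{-k})$. If $\Delta\ge10C\,10^{-k}$, Lemma 5(2) would yield

$$
\tfrac12(\tfrac32)^k\Delta\le X\le8L\Delta,
$$

contrary to $k\ge k_0$. For fixed $\tau'$, the values of $\tau$ with a collision of a given type thus lie in an interval of length $10C\,10^{-k}$.

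For fixed $k,l$, the parameters with a collision form a compact set, so Fubini's theorem applies. Collisions with $l\le k$ are treated by exchanging the halves. The relative measure of the unsafe parameters in $A$ is therefore at most

$$
2\cdot5\sum_{k\ge k_0}50\cdot4^k\cdot10C\,10^{-k}=5000\,C\sum_{k\ge k_0}(2/5)^k.
$$

Choose $k_0$ so that this is at most $\frac12$, and fix $O,O'$ accordingly.

**Unsafe parameters are dense.** Let $I\subseteq O_1$ be a short closed segment in the $u$-direction, centred at $o$. By (5), for $V_a$ close enough to $V_a^*$, one endpoint never leaves $Q$ and the other does. Hence $r_0=0$ at the first endpoint and $r_0>0$ at the second, for all $a$. Choose $I'\subseteq O_1'$ likewise.

Let $A_1\subseteq A$ be any closed axis-parallel square, of side $s>0$, and let $k$ be large. Put $h=(K-1)^{-k}$. Modify the entry map on $A_1\times I$ as follows. Whenever $r_0>h$, move the entry point along the straight segment towards $(\zeta(a),0)$ until its height is $h$. The modified map is continuous. It satisfies (10), because $(h/r_0)r_0^{1/4}\le h^{1/4}$ for $r_0>h$.

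Apply $P_a^k$ to obtain continuous functions $(\theta_k,w_k,r_k)$ on $A_1\times I$. By (9), they have the following properties.

- At the first endpoint of $I$, we have $r_k=0$. At the second, $r_k\ge1$ if $k$ is large.
- Wherever $r_k<1$, the entry point was not modified.
- Everywhere, $r_k\le((K+1)/(K-1))^k$.

Compare a point of $A_1\times I$ where $\tau$ is maximal with one where $\tau$ is minimal. Here $\Delta=s$. For large $k$, Lemma 5(2) gives

$$
|\theta_k-\bar\theta_k|\ge\frac s2\Big(\frac32\Big)^k-\Big(\frac{K+1}{K-1}\Big)^k\ge3.
$$

The set of these pairs is connected, so the difference has constant sign. There is thus an integer $m$ with $\theta_k-m\ge1$ on one of the two faces and $\theta_k-m\le-1$ on the other. The same construction in the second half gives an integer $m'$ for the two $\tau'$-faces.

On the four-dimensional box $A_1\times I\times I'$, the map

$$
(\theta_k-m,\ r_k,\ \theta'_k-m',\ r'_k)-\Phi^+(a,w_k,w'_k)
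$$

satisfies the hypotheses of the Poincaré–Miranda theorem. At a zero, $r_k,r_k'<1$, so neither entry point was modified. The zero is therefore a collision, and $A_1$ contains an unsafe parameter. ∎

### 6.4. Proof of Theorem 5

The map $\Pi(\mathbf x)=(x_1,\dots,x_4,1)/x_5$ is an involution of the half-space $x_5>0$. For a polynomial field $f$ of degree at most $d$, put $F_i=x_5^d\,(f_i\circ\Pi)$. The assignment $f\mapsto F$ is a linear bijection of the space of such fields. Transforming $f$ by $\Pi$ and multiplying by $x_5^{d-1}$ gives

$$
(F_1-x_1F_5,\ \dots,\ F_4-x_4F_5,\ -x_5F_5). \tag{12}
$$

This field is admissible for *every* $f$. Conversely, every admissible field whose $V_i$ are polynomials of degree less than $d$ has the form (12), with $F_5=-V_5$ and $F_i=V_i-x_iV_5$ for $i\le4$.

The set $\Pi(H\cap\{x_5>0\})$ is closed in $\mathbb R^5$. If $H$ is an invariant of (12), then $\Pi$ matches the forward orbits in $H\cap\{x_5>0\}$ with entire forward orbits of $f$. It therefore preserves safety and unsafety.

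Choose small closed balls about $\Pi(o)$ and $\Pi(o')$ whose images lie in $O$ and $O'$. Let $O_1,O_1'$ be the images of the balls of half the radius. Approximate $V_a^*$ by an admissible family that is polynomial in $(\mathbf x,a)$, closely enough that Proposition 1 applies to it and to all nearby families. Let $d_0$ exceed its degree.

For $d\ge d_0$, we obtain a continuous family of instances $\pi_a\in\mathcal P_{5,d}$. There is a small open ball $N$ of perturbations of the coefficients, centres and radii such that Proposition 1 applies to the family $\pi_a+g$ for every $g\in N$.

For each $g$, at least half of the parameters $a$ are safe. By Fubini's theorem, there is an $a$ for which at least half of the open set $\pi_a+N$ is safe. Every $\pi_a+g$ in this set is a limit of unsafe instances $\pi_{a_j}+g$. Take for $\mathcal U$ a small ball about a Lebesgue density point of the safe instances in $\pi_a+N$.

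For Kolmogorov systems, omit $\Pi$ and translate the model so that $x_1,\dots,x_4>0$ on $H$. Approximate the smooth functions $V_1^*/x_1,\dots,V_4^*/x_4,V_5^*$ by polynomials $g_1,\dots,g_5$. Every Kolmogorov field is admissible, so the rest of the argument is unchanged. The reachable sets now lie in $H$. ∎

## 7. Related work

**Completeness and converse theorems.** Invariance of a given semi-algebraic set is decidable [9] and has a complete axiomatization [12]. The synthesis results of [1, 5] are relative to the existence of a certificate. Existence has been proved under a Slater-type condition [15], for Morse–Smale systems [16], and for robustly safe systems with a bounded safe region [8]. Platzer and Qian [17] prove completeness for robust safety over bounded time.

Theorem 4 is closest to [16], and Lemma 2 uses the approximation argument customary in this literature. The additional point is the treatment of infinity, where saddle connections persist under perturbation. Theorem 3 shows that robust safety on all of $\mathbb R^3$ does not guarantee even an o-minimal invariant.

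**Non-existence of certificates.** Ahmadi, Krstic and Parrilo [18] gave a globally asymptotically stable polynomial field without a polynomial Lyapunov function. Almagor, Kelmendi, Ouaknine and Worrell [19] studied when semi-algebraic and o-minimal invariants suffice for continuous linear systems. In Theorem 3, the obstruction persists under every small change of the coefficients and of the two balls.

The field (1) has the shape of the fold–Hopf normal form [20]. The intersection of two logarithmic spirals is familiar from Bykov's analysis of saddle-focus cycles [21]. Our argument rests on the fact that even degree forces the two pitches to agree.

**Robustness and undecidability.** That robustness restores decidability is the theme of [6, 7, 22]. Graça and Zhong [23] study which forms of non-computability survive perturbation. Sets of positive measure whose complements are dense arise as *riddled basins* in systems with an invariant submanifold [24, 25]. Sommerer and Ott [26] and Parker [27] observed that such sets defeat finite-precision decision procedures, and Corollary 1 follows their reasoning.

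Riddled basins concern single initial points. Theorem 5 concerns whole balls of initial and unsafe states, in the full space of polynomial fields, where the invariant submanifold is supplied by the hyperplane at infinity. Its measure estimate is an elementary case of parameter exclusion in the tradition of Jakobson [28].

## 8. Conclusion

For polynomial systems on $\mathbb R^n$ with balls as initial and unsafe sets, semi-algebraic invariants prove almost every true safety statement in the plane and for affine dynamics. They fail on an open set of quadratic systems in three dimensions. In dimension five and high degree, every sound method based on real arithmetic or finite approximation fails on a set of positive measure. The existence hypothesis in weak completeness theorems is thus a real restriction, even for randomly perturbed systems.

We have not classified all pairs $(n,d)$, and our proof gives no explicit value of $d_0$. Theorem 5 is a statement about measure and does not settle individual rational instances, whereas Theorem 3 covers every rational instance in its open set.
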